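# The Latent Dimension of Differentially Private Split Inference: Sharp Bounds via Coordinate Sampling and Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

In differentially private split inference, a user encodes each token into $d$ latent coordinates and perturbs them before a server runs a language model. Gu et al. (2026) do this with a stochastic $n$-bit quantizer and tune $d$ empirically. We ask how large $d$ must be, at privacy level $\mu$, before no task gains appreciably from more dimensions. For perplexity, we determine the worst-case loss exactly in the one-token, one-bit case, and in general once $d\ge T\mu^2/4$, where $T$ is the context length. The loss is of order $T^2\mu^4/d$ nats, however large the vocabulary. For general bounded scores, the same quantizer needs a dimension linear in the vocabulary size, and a linear dimension suffices. The Gaussian mechanism has no such dependence. Its worst-case loss in score tends to $2\Phi(\lambda/64)-1$ when $\mu\to\infty$ and $\mu^3/d\to\lambda$.

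## 1 Introduction

Split inference lets a user query a remote large language model (LLM) without sending raw text. The user embeds each token, adds noise, and transmits the result (Mai et al., 2024). Token embeddings have thousands of coordinates, so the DEL framework of Gu et al. (2026) first maps them to $d$ dimensions with a learned encoder. It then applies a stochastic $n$-bit quantizer, whose randomness supplies the privacy.

Two observations support that design. First, the measured perplexity is best at a moderate $d$ that grows with $\mu$. Gu et al. attribute the deterioration at large $d$ to the curse of dimensionality. Second, at the corners of its input cube, the quantizer has the variance of the Gaussian mechanism with the same $\mu$. This suggests that the two mechanisms are interchangeable.

Variance, however, measures how well the latent vector can be reconstructed. In DEL the latent vector is itself a design choice, and what matters is the server's answer. This leads to our question:

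> If the encoder and the server are optimized for the task, how much can be lost by using only $d$ latent dimensions?

The Johnson–Lindenstrauss lemma suggests that a vocabulary of $V$ tokens calls for about $\log V$ dimensions. This is not the right scale in any of the three settings we study.

**Contributions.**

- **Perplexity.** Multiplying $d$ by an integer never increases the optimal perplexity. We give an exact formula for the worst-case cost of stopping at $d$. Keeping $d$ random coordinates of a larger encoder attains the bound (Theorem 4.1).
- **General scores under quantization.** At every fixed $\mu$, the dimension needed to preserve all bounded scores up to a small constant is $\Theta(V)$, whatever the bit width (Theorem 4.3).
- **General scores under Gaussian noise.** Here the required dimension does not depend on $V$. For large $\mu$ the transition occurs at $d\asymp\mu^3$, and we determine its limiting profile (Theorem 4.5).

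## 2 Related Work

### 2.1 Private Compression and Dimension Reduction

The quantizer in DEL is the binomial mechanism of Chen et al. (2022), whose local $f$-DP guarantee was studied by Jin et al. (2023). Kenthapadi et al. (2013) combine random projection with noise to release distances. Binary embeddings preserve all pairwise angles to fixed accuracy with $\Theta(\log V)$ bits (Yi et al., 2015).

The closest result we know is ProjUnit (Asi et al., 2023), which projects, normalizes and privatizes a vector. It achieves nearly optimal mean squared error with a projected dimension that does not depend on the ambient one. That guarantee concerns a single loss function. Our bounds hold for all tasks in a class and are matched by lower bounds against arbitrary encoders.

Feldman and Talwar (2021) compress general local randomizers by transmitting a seed, which replaces the privacy mechanism. We keep the mechanism and change only its input.

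### 2.2 Comparison of Channels

Comparing channels up to encoding and decoding goes back to Shannon. Raginsky (2011) defines the corresponding deficiency. Oufkir and Berta (2026) obtain second-order conversion rates between memoryless channels under non-signalling assistance. Theorem 4.5 concerns Gaussian channels at vanishing signal-to-noise ratio per coordinate, and it uses no such assistance.

Our proofs borrow the following ideas.

- Information orderings can be checked through $\chi^2$-divergence (Makur and Polyanskiy, 2018). Lemma A.1 uses the moment version of this argument from Nishiyama and Sason (2020).
- Noise can be compared with observing random coordinates (Samorodnitsky, 2016; Polyanskiy and Wu, 2017).
- Randomized response dominates other pairs of private distributions (Kairouz et al., 2015).
- Bounded functions without large linear coefficients have linear weight at most about $2/\pi$ (Khot et al., 2007).
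- Martingale embeddings give high-dimensional central limit theorems (Eldan et al., 2020).

## 3 Preliminaries and Problem Setup

Logarithms are natural, $\Phi$ is the standard normal distribution function, and $R=\mu/2>0$.

### 3.1 Privacy Mechanisms

The *Gaussian mechanism* takes $v\in\mathbb R^d$ with $\|v\|\le R$ and releases $v+\mathcal N(0,I_d)$. It satisfies $\mu$-Gaussian differential privacy, or $\mu$-GDP (Dong et al., 2022).

For $0<t<1$ and $v\in[-1,1]$, a *$t$-sign of $v$* is a random element of $\{\pm1\}$ with mean $tv$.

**Definition 3.1 (Stochastic quantizer; Gu et al., 2026).** Let $u=2^n-1$, and define $t$ and $\rho$ by
$$\rho=\frac{t^2}{1-t^2}=\frac{R^2}{ud}.\tag{1}$$
Given $v\in[-1,1]^d$, the $(d,n)$-quantizer draws $u$ independent $t$-signs of each coordinate and releases their sum.

In the notation of Gu et al., $t=c/A$, and (1) is their formula for $\mu$. They show that the quantizer is $\mu$-GDP up to a Berry–Esseen error. We follow them in comparing quantizers at equal $\mu$. The sums are sufficient statistics, so we may assume that the server sees all $ud$ signs.

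### 3.2 Threat Model and Problem Formulation

An *encoder* is any map from a finite vocabulary into the input domain of the mechanism. The server knows the encoder, and each token receives fresh noise. We allow the server any decision rule, which includes every combination of decoder, soft prompt and LLM.

**Definition 3.2 (Prediction task).** A prediction task is a joint law of tokens $S_1,\dots,S_T$ and a finite-valued target $U$, such as the next token. Let $Y$ be the output of the $(d,n)$-quantizer on the $T$ encoded tokens. The optimal log-perplexities are
$$\mathcal L(d,n)=\min_{\text{encoders}}H(U\mid Y),\qquad \mathcal L^*=\inf_{d,n}\mathcal L(d,n).$$

**Definition 3.3 (Scoring task).** A scoring task consists of one token $S\sim\pi$, a set of answers, and a score $r(s,a)\in[0,1]$. We write $\mathcal U(d,n)$ for the supremum of the expected score over encoders and decision rules under the $(d,n)$-quantizer. We write $\mathcal U^{\rm G}(d)$ for the same quantity under the Gaussian mechanism.

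## 4 Methodology and Guarantees

### 4.1 Perplexity

Given an encoder of any dimension, sample $d$ of its coordinates uniformly with replacement and recalibrate the quantizer by (1). The next theorem identifies the cost of this reduction and shows when it is optimal in the worst case.

Let $J_N(t)$ be the mutual information between a uniform sign and $N$ independent $t$-signs of it. Put
$$\Gamma_T(d,n)=\frac{T\mu^2}{8}-d\,J_{Tu}(t).$$

**Theorem 4.1.** *Let $\mu>0$ and let $T,d,n$ be positive integers.*

*(a) Every prediction task satisfies $\mathcal L(kd,n)\le\mathcal L(d,n)$ for every integer $k\ge1$.*

*(b) Every prediction task satisfies*
$$\mathcal L(d,n)-\mathcal L^*\le\Gamma_T(d,n)\le\frac{T^2\mu^4}{64\,d}\Big(1+\frac{2}{3Tu}\Big).$$
*The ratio of the last two expressions tends to $1$ as $d\to\infty$.*

*(c) If $4d\ge(T-1/u)\mu^2$, then*
$$\sup_{\rm tasks}\big[\mathcal L(d,n)-\mathcal L^*\big]=\Gamma_T(d,n).$$

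*(d) If encoders may depend on the position, in both $\mathcal L(d,n)$ and $\mathcal L^*$, then the supremum is at most $T\,\Gamma_1(d,n)$. Equality holds if $4d\ge(1-1/u)\mu^2$.*

**Remark 4.2.** For $T=n=1$, the condition in (c) always holds. At a fixed large budget of $nd$ bits per token, the worst-case loss is asymptotically proportional to $n(1+\frac{2}{3Tu})$, which is smallest at $n=1$. Part (d) shows that sampling different coordinates at different positions saves a factor of order $T$ when $d$ is large.

### 4.2 General Scores under Stochastic Quantization

Gu et al. also report coherence, a cosine similarity between the answer and a reference. Scores of this kind can behave very differently from perplexity.

**Theorem 4.3.** *Fix $\mu>0$.*

*(a) There is $\kappa>0$ such that, for every sufficiently large $V$, some scoring task on $V$ tokens and some $D\le V$ satisfy*
$$\mathcal U(d,n)\le\mathcal U(D,n')-\kappa\qquad\text{for all }d\le\kappa V\text{ and all }n,n'.$$

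*(b) For every $\varepsilon>0$ there is $C=C(\mu,\varepsilon)$ such that every scoring task on $V$ tokens satisfies*
$$|\mathcal U(d,n)-\mathcal U(D,n')|\le\varepsilon\qquad\text{for all }d,D\ge CV\text{ and all }n,n'.$$

**Remark 4.4.** In the task of part (a), each token carries $D$ binary features, and the score is a rescaled, clipped cosine similarity. A small encoder must pool many features into each coordinate. The coordinates are bounded, so only a fraction $2/\pi$ of their power can be linear in the pooled features. Extra bits do not help, because the obstruction comes from the input cube.

### 4.3 General Scores under Gaussian Noise

The input domain of the Gaussian mechanism is a ball, which removes this obstruction. Define
$$\Delta(d,\mu)=\sup_{\text{scoring tasks}}\Big[\sup_D\mathcal U^{\rm G}(D)-\mathcal U^{\rm G}(d)\Big],$$
where the tasks range over all finite vocabularies.

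**Theorem 4.5.**

*(a) For fixed $\mu$, $\Delta(d,\mu)\to0$ as $d\to\infty$.*

*(b) If $\mu\to\infty$ and $\mu^3/d\to\lambda\in[0,\infty]$, then*
$$\Delta(d,\mu)\to2\Phi(\lambda/64)-1.$$

**Remark 4.6.** The hardest task in (b) is to identify the token, which is the goal of an embedding inversion attack. The matching encoder extends ProjUnit. It chooses the longest of many random projections and spends a small part of the privacy budget on naming its choice.

On the task of Theorem 4.3(a), a Gaussian mechanism whose dimension depends only on $\mu$ outperforms every quantizer of dimension at most $\kappa V$ (Appendix B.1).

## 5 Numerical Evaluation

Table 1 evaluates the formula of Theorem 4.1 at the dimensions tested by Gu et al. We ran no LLM experiments.

**Table 1.** Worst-case excess log-perplexity $\Gamma_1(d,1)$, in nats.

| | $d=32$ | $d=128$ | $d=512$ | $d=4096$ |
|---|---|---|---|---|
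| $\mu=2$ | 0.013 | 0.003 | 0.001 | 0.0001 |
| $\mu=4$ | 0.188 | 0.051 | 0.013 | 0.002 |
| $\mu=8$ | 2.322 | 0.751 | 0.203 | 0.026 |

Gu et al. use $\mu$ between 20 and 60. At $d=128$, the worst-case bound then exceeds the logarithm of their vocabulary size and is uninformative, but Theorem 4.1(a) still applies. At $\mu=60$ they report perplexities 13.30, 37.75 and 262.11 for $d=128$, $512$ and $4096$. The optimal perplexity cannot increase along this sequence. The deterioration must therefore come from the trained encoder or the restricted server, and it is not forced by the privacy mechanism.

## 6 Conclusion

Under stochastic quantization, the latent dimension needed for perplexity does not depend on the vocabulary, while the dimension needed for general scores is linear in it. Under Gaussian noise, general scores need order $\mu^3$ dimensions for large $\mu$. We have not determined the exact perplexity loss outside the range of Theorem 4.1(c), or how the constants in Theorem 4.3 depend on $\mu$. Our results on general scores concern a single token.

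## Impact Statement

This is a theoretical study of utility at a given privacy parameter. It does not imply that any particular $\mu$ protects users adequately. An encoder that helps the server may also help an attacker.

## A Proof of Theorem 4.1

### A.1 Three Lemmas

**Lemma A.1.** *Let $(U,X)$ be finite-valued, with $X\in[-1,1]$. Let $B$ be a $t$-sign of $X$. Let $Z$ be generated from $X$ with $\mathbb E[Z\mid X]=X$ and $\mathbb E[Z^2\mid X]\le t^{-2}$. Then $I(U;B)\le I(U;Z)$.*

*Proof.* Let $p_0$ be the density of $Z$, and let $p_1$ be its density given a fixed value of $U$. Write $p_\alpha=(1-\alpha)p_0+\alpha p_1$, and let $b_\alpha$ be its mean. Taylor's formula gives
$$\mathrm{KL}(p_1\|p_0)=\int_0^1(1-\alpha)\int\frac{(p_1-p_0)^2}{p_\alpha}\,d\alpha.$$
Applying Cauchy–Schwarz to $b_1-b_0=\int(z-b_\alpha)(p_1-p_0)$ gives
$$\int\frac{(p_1-p_0)^2}{p_\alpha}\ge\frac{(b_1-b_0)^2}{t^{-2}-b_\alpha^2}.$$
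The two-valued observation $B/t$ has the same means $b_\alpha$ and attains equality. Average over $U$. ∎

We can apply the lemma conditionally on all other observations, and so replace signs one at a time. Since $t^{-2}=1+1/\rho$, neither of the following replacements of a $t$-sign of $X$ decreases the information about any target.

- **(R1)** Replace it by $\sqrt\rho\,X+\mathcal N(0,1)$. After division by $\sqrt\rho$, the conditional second moment is $X^2+1/\rho\le t^{-2}$.
- **(R2)** Replace it by $k$ independent $t'$-signs, where $t'^{-2}=1+k/\rho$. Their average, divided by $t'$, has conditional second moment $(1-1/k)X^2+1/k+1/\rho\le t^{-2}$.

**Lemma A.2.** *Let $X\in[-1,1]^N$ be finite-valued, and let $B_1,\dots,B_N$ be conditionally independent $t$-signs of its coordinates. Then*
$$\frac\rho2\sum_l\operatorname{Var}(X_l)-I(X;B)\le\frac{N\rho}2-J_N(t)\le\Big(\frac{N^2}4+\frac N6\Big)\rho^2.$$
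*For fixed $N$, the ratio of the last two expressions tends to $1$ as $t\to0$.*

*Proof.* A sign with mean $x$ has entropy $\log2-\phi(x)$, where
$$\phi(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.$$
Put $\psi(x)=\rho x^2/2-\phi(tx)$. This function is even. It is convex on $[-1,1]$, because $\psi''(x)=\rho-t^2/(1-t^2x^2)\ge0$.

*Changing the prior.* Let $\tau_k$ be the posterior mean of a uniform sign given $k$ of its $t$-signs. Its law is symmetric. If the sign instead has prior mean $b$, Bayes' rule shows that its posterior mean $M$ satisfies
$$\mathbb E\,h(M)=\mathbb E\Big[(1+b\tau_k)\,h\Big(\frac{b+\tau_k}{1+b\tau_k}\Big)\Big]$$
for every function $h$. For $h=\psi$, the right side is even in $b$, and it is convex in $b$ because perspectives of convex functions are convex. For $h(x)=1-x^2$, symmetry turns it into $(1-b^2)\,\mathbb E\frac{1-\tau_k^2}{1-b^2\tau_k^2}$. Hence
$$\mathbb E\psi(M)\ge\mathbb E\psi(\tau_k),\qquad\mathbb EM^2\le b^2+\mathbb E\tau_k^2.\tag{2}$$
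By the definition of $\psi$, these imply
$$\mathbb E\phi(tM)\le\rho b^2/2+\mathbb E\phi(t\tau_k).\tag{3}$$

*Reduction to a repeated sign.* Fix $l$. Let $b=\mathbb EX_l$ and $M_l=\mathbb E[X_l\mid B_{<l}]$. Draw a sign $\sigma$ with conditional mean $X_l$ given $(X,B)$, so that $M_l=\mathbb E[\sigma\mid B_{<l}]$.

The pair $(\sigma,B_{<l})$ can also be generated as follows. Draw $\sigma$ with mean $b$, and draw $t$-signs $C_1,\dots,C_{l-1}$ of $\sigma$. Independently, draw $X^\pm$ from the laws of $X$ given $\sigma=\pm1$, choosing arbitrarily if the condition has probability zero. Then draw independent signs $B_i$ with means
$$t\,\frac{X_i^++X_i^-}{2}+C_i\,\frac{X_i^+-X_i^-}{2}\in[-1,1].$$
Given $(\sigma,X^+,X^-)$, these signs are independent with means $tX_i^\sigma$, as required.

Thus $B_{<l}$ is a randomized function of $C_1,\dots,C_{l-1}$. Jensen's inequality and (3) give
$$\mathbb E\phi(tM_l)\le\rho b^2/2+\mathbb E\phi(t\tau_{l-1}).$$
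Since $I(X;B_l\mid B_{<l})=\mathbb E\phi(tX_l)-\mathbb E\phi(tM_l)$, we obtain
$$\frac\rho2\operatorname{Var}(X_l)-I(X;B_l\mid B_{<l})=\mathbb E\psi(X_l)+\mathbb E\phi(tM_l)-\frac{\rho b^2}2\le\psi(1)+\mathbb E\phi(t\tau_{l-1}).$$
Equality holds when all coordinates of $X$ equal one uniform sign. Summing over $l$ proves the first inequality and the identity
$$\frac{N\rho}2-J_N(t)=N\psi(1)+\sum_{k=0}^{N-1}\mathbb E\phi(t\tau_k).$$

*The explicit bound.* Comparing power series in $t^2$ gives
$$\tfrac5{12}t^2\rho\le\psi(1)\le\tfrac5{12}\rho^2.\tag{4}$$
Applying (2) to one further observation gives $\mathbb E\tau_{k+1}^2\le\mathbb E\tau_k^2+t^2$. Therefore $\mathbb E\phi(t\tau_k)\le\phi(t)\,kt^2\le k\rho^2/2$, and summing gives the second inequality. As $t\to0$, we have $\psi(1)\sim5\rho^2/12$ and $\mathbb E\tau_k^2\sim kt^2$, so these estimates are asymptotically exact. ∎

**Lemma A.3 (Payaró and Palomar, 2009, Section IV).** *Let $X\in\mathbb R^p$ be finite-valued. For $w\in[0,\infty)^p$, let $Z^w=\operatorname{diag}(\sqrt w)X+\mathcal N(0,I_p)$. Then $I(X;Z^w)$ is concave in $w$.*

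We also use that independent observations $Z^w$ and $Z^{w'}$ are together equivalent to $Z^{w+w'}$, by sufficiency.

### A.2 Proof of the Theorem

**Part (a).** Repeat each coordinate of the encoder $k$ times and apply (R2).

**Part (b).** Fix an encoder for any $(D,n')$-quantizer. Let $X\in[-1,1]^{T\times D}$ be the encoded context. Let $Z$ be its Gaussian observation with all weights equal to $R^2/D$. By (R1), the quantizer's output carries at most $I(U;Z)$ nats about $U$.

Draw $j_1,\dots,j_d$ independently and uniformly from $\{1,\dots,D\}$. Let $Y_k$ consist of $j_k$ together with $u$ independent $t$-signs of each entry in column $j_k$. Put $Y=(Y_1,\dots,Y_d)$. We claim that
$$I(X;Y\mid U)\le I(X;Z\mid U),\qquad I(X;Y)\ge I(X;Z)-\Gamma_T(d,n).\tag{5}$$

For the first inequality, condition on $U$ and on the indices. Then (R1) replaces the signs by a Gaussian observation with weights
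$$w_{ij}=\frac{R^2}{d}\,\#\{k:j_k=j\}.$$
These weights have mean $R^2/D$. Lemma A.3 and Jensen's inequality give the claim.

For the second inequality, split $Z$ into $d$ conditionally independent observations $Z_k$, each with weights $R^2/(dD)=u\rho/D$. Replace $Z_k$ by $Y_k$, one index at a time. At step $k$, condition on the values of the other $d-1$ observations. Under the resulting law of $X$,
$$I(X;Z_k)\le\frac1D\sum_j\frac{u\rho}2\sum_i\operatorname{Var}(X_{ij}),\qquad I(X;Y_k)=\frac1D\sum_jI(X_{\cdot j};Y_k\mid j_k=j).$$
The inequality is the Gaussian capacity bound combined with $\log(1+x)\le x$. Apply Lemma A.2 to each column, with every entry repeated $u$ times. The step loses at most $Tu\rho/2-J_{Tu}(t)=\Gamma_T(d,n)/d$. This proves (5).

Both $Y$ and $Z$ depend on $U$ only through $X$. Hence (5) gives
$$I(U;Y)=I(X;Y)-I(X;Y\mid U)\ge I(U;Z)-\Gamma_T(d,n).$$
The indices are independent of $U$, so some fixed choice of them achieves this bound. The original quantizer and encoder were arbitrary, and therefore $\mathcal L(d,n)-\mathcal L^*\le\Gamma_T(d,n)$. The remaining assertions follow from Lemma A.2 with $N=Tu$.

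**Part (c).** Let $S_1=\dots=S_T=U$ be uniform on $\{\pm1\}^D$. The identity encoder with the $(D,1)$-quantizer conveys $T\mu^2/8-\Gamma_T(D,1)$ nats. This tends to $T\mu^2/8$ as $D\to\infty$. It remains to show that the $(d,n)$-quantizer conveys at most $dJ_N(t)$ nats, where $N=Tu$.

Let $P_v$ be the law of $N$ independent $t$-signs of $v$. Put $P_*=(P_1+P_{-1})/2$ and $\beta=\operatorname{artanh}t$. Then
$$\mathrm{KL}(P_v\|P_*)=N\phi(tv)-\mathbb E_v\log\cosh\Big(\beta\sum_lB_l\Big)-\frac N2\log(1-t^2).$$
With $h(x)=\log\cosh(\beta x)$, the second derivative of the expectation in $v$ is
$$\frac{N(N-1)t^2}{4}\,\mathbb E_v\big[h(Q+2)-2h(Q)+h(Q-2)\big],$$
where $Q$ is a sum of $N-2$ of the signs. (It is zero if $N=1$.) Since $h''\le\beta^2$, this is at most $N(N-1)t^2\beta^2$.

We also have $\phi''\ge1$ and $\beta^2\le\sinh^2\beta=\rho$. The hypothesis says that $(N-1)\rho\le1$, so $\mathrm{KL}(P_v\|P_*)$ is convex in $v$. It is therefore at most its value at $v=\pm1$, which is $J_N(t)$. For every encoder,
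$$I(U;Y)\le\mathbb E\,\mathrm{KL}(P_{Y\mid U}\|P_*^{\otimes d})\le dJ_N(t).$$

**Part (d).** In the proof of (b), sample the indices separately at each position. The Gaussian weights have the same means as before. There are now $Td$ replacements, each losing at most $\Gamma_1(d,n)/d$.

For the lower bound, take independent uniform tokens in $\{\pm1\}^D$ and let $U=(S_1,\dots,S_T)$. Apply the proof of (c) with $N=u$ to all $Td$ coordinates. ∎

## B Proof of Theorem 4.3

Throughout this appendix $R$ is fixed, and constants may depend on it.

Given an encoder, put $m=ud$ and list its coordinate functions as $f_1,\dots,f_m$, repeating each one $u$ times. Under the reference law $\mathbb P_0$, let $S\sim\pi$ and let $y$ be independent and uniform on $\{\pm1\}^m$. Define
$$\Lambda=\prod_l\big(1+tf_l(S)y_l\big),\qquad F=t\sum_lf_l(S)y_l.$$
Then $\Lambda$ is the density of the true joint law with respect to $\mathbb P_0$. Since $mt^2=R^2(1-t^2)$,
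$$\mathbb E_0\Lambda^2\le e^{R^2},\qquad\mathbb E_0\Lambda^4\le e^{6R^2},\qquad\mathbb E_0F^4\le3R^4.\tag{6}$$
For $t\le1/2$, Taylor expansion gives, uniformly,
$$\log\Lambda=F-\frac{R^2}{2m}\sum_lf_l(S)^2+O(t).\tag{7}$$

### B.1 Part (a)

**The task.** For $V\ge D$, there are vectors $x_1,\dots,x_V\in\{\pm1\}^D$ with the following property. If $S$ is uniform and $X=x_S$, then every unit vector $w$ satisfies
$$\mathbb E\langle w,X\rangle^2\le C_0,\qquad\sup_z\big|\mathbb P(\langle w,X\rangle\le z)-\Phi(z)\big|\le C_0\big(\sqrt{D/V}+\|w\|_\infty\big),\tag{8}$$
where $C_0$ is an absolute constant.

To see this, choose the vectors independently and uniformly. The resulting matrix has expected operator norm $O(\sqrt V)$. The expected largest deviation of the empirical measure on halfspaces is $O(\sqrt{D/V})$, by the VC inequality. Both facts are in Vershynin (2018, Sections 4.4 and 8.3). Markov's inequality and the Berry–Esseen theorem then give (8).

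The answers are the unit vectors $a\in\mathbb R^D$ with $\|a\|_4^4\le4/D$. We first use the unbounded score $W=\langle a,X\rangle$, and write $\mathcal W(d,n)$ for its optimal expectation. By (6), (8) and Hölder's inequality, every encoder and decision rule satisfy
$$\mathbb E\big[|W|\mathbf 1\{|W|>K\}\big]\le\|\Lambda\|_4\,\|W\|_2\,\mathbb P_0(|W|>K)^{1/4}=O(K^{-1/2}).\tag{9}$$
The norms here are taken under $\mathbb P_0$.

**Step 1: $\mathcal W(D,n')\ge R-o(1)$ as $D\to\infty$, uniformly in $n'$ and $V$.**

Encode token $s$ as $x_s$. Let $\hat y_i$ be the $i$th released sum divided by $\sqrt{2^{n'}-1}$. The variables $\eta_i=X_i\hat y_i$ are independent and identically distributed. They have mean $(R+o(1))/\sqrt D$, variance $1-o(1)$, fourth moment at most $3+o(1)$, and bounded eighth moment.

Hence $a=\hat y/\|\hat y\|$ is an allowed answer with probability tending to one. Use a fixed answer otherwise. The score $\sum_i\eta_i/(\sum_i\eta_i^2)^{1/2}$ converges in law to $\mathcal N(R,1)$, and (9) gives convergence of the mean.

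**Step 2: if $d/D\to0$ and $D/V\to0$, then $\mathbb E_0[FW]\le R\sqrt{2/\pi}+o(1)$ for all bit widths, encoders and rules.**

Put $\hat f_l=\mathbb E[f_l(S)X]$. By (8), $\|\hat f_l\|^2\le C_0$. Let $\delta=(d/D)^{1/4}$, and let $\mathcal I$ be the set of coordinates at which some $\hat f_l$ exceeds $\delta$ in absolute value. There are at most $d$ distinct functions $f_l$, so
$$|\mathcal I|\le C_0d/\delta^2=o(D).$$

Let $\alpha_l$ be the norm of the restriction of $\hat f_l$ to $\mathcal I^c$. If $\alpha_l\ge1/2$, the normalized restriction $w$ has $\|w\|_\infty\le2\delta$. Then (8) gives
$$\alpha_l=\mathbb E[f_l(S)\langle w,X\rangle]\le\mathbb E|\langle w,X\rangle|=\sqrt{2/\pi}+o(1).$$
The same bound is trivial if $\alpha_l<1/2$.

Every allowed answer satisfies $\|a_{\mathcal I}\|\le(4|\mathcal I|/D)^{1/4}=o(1)$. With $z=t\sum_ly_l\hat f_l$, we conclude that
$$\mathbb E_0[FW]=\mathbb E_0\langle a(y),z\rangle\le\big(\mathbb E_0\|z_{\mathcal I^c}\|^2\big)^{1/2}+o(1)\big(\mathbb E_0\|z\|^2\big)^{1/2}\le R\sqrt{2/\pi}+o(1).$$

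**Step 3: along any such sequence, $\limsup\mathcal W(d,n)<R$.**

Suppose not. Pass to a subsequence of encoders and rules with $\lim\mathbb E_0[\Lambda W]\ge R$, along which $(\Lambda,F,W)$ converges in law under $\mathbb P_0$ to $(\Lambda_\infty,F_\infty,W_\infty)$. By (8), $W_\infty$ is standard normal. By (6) and (8), the variables $\Lambda$, $\Lambda W$, $FW$ and $\Lambda\log\Lambda$ are uniformly integrable, so their means converge.

Let $q=m^{-1}\sum_l\mathbb Ef_l(S)^2\le1$. Using $\phi(tx)\le x^2\phi(t)$ and (4),
$$\mathbb E_0[\Lambda\log\Lambda]=\sum_l\mathbb E\phi(tf_l(S))\le\frac{R^2}2\Big(1-\frac56t^2\Big)q.\tag{10}$$
Both $\Lambda_\infty$ and $e^{RW_\infty-R^2/2}$ have mean one. Their relative entropy satisfies
$$0\le\mathbb E[\Lambda_\infty\log\Lambda_\infty]-R\,\mathbb E[\Lambda_\infty W_\infty]+\frac{R^2}2\le0.$$
It follows that $\Lambda_\infty=e^{RW_\infty-R^2/2}$, and that the left side of (10) tends to $R^2/2$. The latter forces $t\to0$ and $q\to1$.

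Now (7) gives $\Lambda_\infty=e^{F_\infty-R^2/2}$. Hence $F_\infty=RW_\infty$ and $\mathbb E_0[FW]\to R$, contradicting Step 2.

**Conclusion.** Step 3 yields an $\varepsilon\in(0,1)$ such that $\mathcal W(d,n)\le R-\varepsilon$ whenever $d\le\varepsilon D$ and $D\le\varepsilon V$. Otherwise, counterexamples with $\varepsilon\to0$ would form a sequence that Step 3 excludes.

Take $D=\lfloor\varepsilon V\rfloor$. For large $V$, Step 1 gives $\mathcal W(D,n')\ge R-\varepsilon/4$. By (9), we can choose $K$ so that clipping $W$ to $[-K,K]$ changes every expected score by at most $\varepsilon/4$. Rescale the clipped score to $[0,1]$. This proves (a) with $\kappa=\min\{\varepsilon^2/2,\ \varepsilon/(8K)\}$. ∎

Step 1 and (9) also hold for the Gaussian mechanism with encoder $Rx_s/\sqrt D$. Together with Theorem 4.5(a), this proves the last claim of Remark 4.6.

### B.2 Part (b)

All $o(1)$ terms below are uniform as $V/\min(d,D)\to0$. We work in $L^2(\pi)$, which has dimension at most $V$.

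Lemma 1 of Eldan et al. (2020) states that positive semidefinite operators with $\ker N\subseteq\ker M$ satisfy
$$\|\sqrt M-\sqrt N\|_{\rm HS}^2\le\operatorname{tr}\big((M-N)^2N^\dagger\big).$$
Suppose that $M=\sum_l\zeta_l\otimes\zeta_l$, where the $\zeta_l$ are independent and $\|\zeta_l\|^2\le R^2/d$. Then $\mathbb E(M-\mathbb EM)^2\preceq(R^2/d)\,\mathbb EM$, and so
$$\mathbb E\big\|\sqrt M-\sqrt{\mathbb EM}\big\|_{\rm HS}^2\le R^2V/d.\tag{11}$$

The optimal score of a fixed encoder is $\mathbb E_y\Psi(\Lambda(\cdot,y))$, where $y$ is uniform and
$$\Psi(\ell)=\sup_a\mathbb E_\pi[r(S,a)\ell(S)].$$
The functional $\Psi$ is 1-Lipschitz in $L^1(\pi)$.

Put $h_l=Rf_l/\sqrt m$ and $\Sigma=\sum_lh_l\otimes h_l$. For $G\sim\mathcal N(0,\Sigma)$, define
$$\Lambda_\Sigma(s)=e^{G(s)-\operatorname{Var}G(s)/2},\qquad\mathcal G(\Sigma)=\mathbb E\Psi(\Lambda_\Sigma).$$
Each of the likelihoods $\Lambda$ and $\Lambda_\Sigma$ has second moment at most $e^{R^2}$. Since $|e^x-e^{x'}|\le(e^x+e^{x'})|x-x'|$, any coupling of two such likelihoods satisfies
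$$|\mathbb E\Psi(\Lambda)-\mathbb E\Psi(\Lambda')|\le2e^{R^2/2}\big(\mathbb E\|\log\Lambda-\log\Lambda'\|^2\big)^{1/2}.\tag{12}$$

**Step 1: the score of the encoder is $\mathcal G(\Sigma)+o(1)$.**

We use the coupling of Eldan et al. Realize the $y_l$ as the exit points of independent Brownian motions from $[-1,1]$, with exit times $\sigma_l$. On an enlarged probability space, there is a standard Brownian motion $b$ in $L^2(\pi)$ such that
$$\sum_ly_lh_l=\int_0^\infty\sqrt{M_\theta}\,db_\theta,\qquad M_\theta=\sum_l\mathbf 1\{\theta<\sigma_l\}\,h_l\otimes h_l.$$
Let $p(\theta)=\mathbb P(\sigma_l>\theta)$. Then $\mathbb EM_\theta=p(\theta)\Sigma$ and $\int_0^\infty p=1$. Hence $G=\int_0^\infty\sqrt{p(\theta)\Sigma}\,db_\theta$ has law $\mathcal N(0,\Sigma)$.

By the Itô isometry, (11), and the bound $\|\sqrt M-\sqrt N\|_{\rm HS}^2\le\operatorname{tr}M+\operatorname{tr}N$,
$$\mathbb E\Big\|\sum_ly_lh_l-G\Big\|^2\le R^2\int_0^\infty\min\{V/d,\ 2p(\theta)\}\,d\theta=o(1).$$
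We have $F=\sqrt{1-t^2}\sum_ly_lh_l$ and $t\to0$. The step now follows from (7) and (12).

**Step 2: sampling coordinates.**

Start from a $D$-dimensional encoder with operator $\Sigma$. Sample $d$ of its coordinates with replacement, and let $\hat\Sigma$ be the new operator. Then $\mathbb E\hat\Sigma=\Sigma$.

Couple $G=\sqrt\Sigma\,\xi$ and $\hat G=\sqrt{\hat\Sigma}\,\xi$ through one standard Gaussian $\xi$. By (11), $\mathbb E\|G-\hat G\|^2\le R^2V/d$. At each token, the variances under $\Sigma$ and $\hat\Sigma$ have mean squared difference at most $R^4/d$. By (12), some sample satisfies $\mathcal G(\hat\Sigma)\ge\mathcal G(\Sigma)-o(1)$.

Applying Step 1 to both encoders gives $\mathcal U(d,n)\ge\mathcal U(D,n')-o(1)$. Exchanging the two quantizers completes the proof. ∎

## C Proof of Theorem 4.5

Padding an encoder with zeros shows that $\Delta(d,\mu)$ is nonincreasing in $d$. For (b), it therefore suffices to treat $0<\lambda<\infty$. Put
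$$\theta=\frac{\lambda}{32}=\lim\frac{R^3}{4d}.$$
We show that $\Delta(d,\mu)\to2\Phi(\theta/2)-1$.

Adding one coordinate makes all the vectors of an encoder have norm exactly $R$. This cannot reduce the optimal score, because the server may ignore the extra coordinate.

**Upper bound.** We construct a random encoder and decoder that simulate $\mathcal N(Rx,I_D)$ for every unit vector $x\in\mathbb R^D$. The total variation error will be at most $2\Phi(\theta/2)-1+o(1)$, uniformly in $x$ and $D$. For any given task, some realization of this pair loses no more than that in expected score.

Let $K=\lceil e^{\theta R}\rceil$, $d_1=\lceil R^2\rceil$ and $d_2=d-d_1$. Since $\log K=o(d_1)$, random choice gives $K$ unit vectors in $\mathbb R^{d_1}$ whose pairwise inner products are uniformly $o(1)$. Scale them to length $R_1=(1+\eta)\sqrt{2\log K}$, where $\eta\to0$ sufficiently slowly. A Gaussian union bound shows that maximum-correlation decoding recovers any one of them with probability $1-o(1)$. The remaining radius is
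$$R_2=\sqrt{R^2-R_1^2}=R-\theta+o(1).$$

Draw independent standard Gaussian matrices $G_1,\dots,G_K\in\mathbb R^{d_2\times D}$.

- **Encoder.** Choose the index $k$ that maximizes $\|G_kx\|$, and set $\xi=G_kx$. Place the codeword for $k$ in the first $d_1$ coordinates and $R_2\xi/\|\xi\|$ in the rest.
- **Decoder.** Recover $k$ and output $w=G_k^\top y/\|y\|$, where $y$ is the noisy second block.

At a cost of $o(1)$ in total variation, we may assume that the decoder uses the correct $k$.

The restrictions of the matrices to $x^\perp$ are independent of $(k,\xi,y)$. Hence the component of $w$ in $x^\perp$ is standard Gaussian and independent of $\langle w,x\rangle$. Moreover,
$$\langle w,x\rangle=h(Z),\qquad h(z)=\frac{\|\xi\|(R_2+z)}{\sqrt{(R_2+z)^2+Q}},$$
where $Z\sim\mathcal N(0,1)$, $Q\sim\chi^2_{d_2-1}$ and $\xi$ are independent.

We use the standard moderate deviation estimate
$$\log\mathbb P\big(\chi^2_{d_2}>d_2+z\sqrt{2d_2}\big)\sim-z^2/2\qquad(1\ll z\ll\sqrt{d_2}).$$
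Since $\|\xi\|^2$ is the maximum of $K$ independent $\chi^2_{d_2}$ variables, it gives
$$\|\xi\|^2=d_2+(2+o_P(1))\sqrt{d_2\log K}=d_2+R^2+o_P(R^2).$$
Also $Q=d_2+O_P(R^{3/2})$. Uniformly for bounded $z$, it follows that
$$\frac{\|\xi\|^2}{(R_2+z)^2+Q}=1+o_P(1/R),$$
and hence
$$h(z)=R_2+z+o_P(1),\qquad h'(z)=\frac{\|\xi\|\,Q}{((R_2+z)^2+Q)^{3/2}}=1+o_P(1).\tag{13}$$

The function $h$ is increasing. Condition on $(\xi,Q)$ and apply a change of variables and Scheffé's lemma. This shows that $h(Z)-R_2$ converges to $\mathcal N(0,1)$ in total variation. So the law of $w$ is within $o(1)$ of $\mathcal N((R-\theta)x,I_D)$. The distance from that law to $\mathcal N(Rx,I_D)$ is $2\Phi(\theta/2)-1$.

For part (a), use the same construction with $K=1$, $d_1=0$ and $R_2=R$. With $R$ fixed, (13) follows from the law of large numbers, and the error tends to zero.

**Lower bound.** Let $S$ be uniform on $V=\lceil e^{(R-\theta/2)^2/2}\rceil$ tokens, and award score one for identifying $S$.

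In dimension $V$, use orthogonal vectors of length $R$ and answer with the largest coordinate. With probability $1-o(1)$, all incorrect coordinates are below $\sqrt{2\log V}$. The score is therefore at least $\Phi(\theta/2)-o(1)$.

Now consider any encoder of dimension $d$. Add a coordinate so that all its vectors have norm $R$, and continue to write $d$ for the dimension. Put $\sigma^2=1+R^2/d$. Let $\iota$ be the log-likelihood ratio of $\mathcal N(v,I)$ against $\mathcal N(0,\sigma^2I)$ at the observation $v+z$, where $v$ is the transmitted vector. With $Z=\langle v,z\rangle/R$,
$$\iota=\frac d2\log\sigma^2+\frac{R^2+2RZ-(R^2/d)\|z\|^2}{2\sigma^2}=\frac{R^2}2-\theta R+RZ+o_P(R).$$

We finish with the change of measure of Verdú and Han (1994). If the observation were drawn from $\mathcal N(0,\sigma^2I)$ independently of $S$, every rule would succeed with probability $1/V$. Therefore
$$\mathbb P(\text{success})\le\mathbb P\big(\iota>\log V-\sqrt R\big)+e^{-\sqrt R}.$$
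Since $\log V=R^2/2-\theta R/2+O(1)$, the right side tends to $\Phi(-\theta/2)$. The gap between the two scores is at least $2\Phi(\theta/2)-1-o(1)$, which matches the upper bound. ∎
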